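# A short proof of the error bounds for sums of piecewise linear polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Omega$ be the unit cube in $\mathbb R^d$, $d\ge2$, and let $f\in W_p^3(\Omega)$, $1\le p\le\infty$. Davydov and Rabarison showed that a sum of piecewise linear polynomials on suitable overlaying convex partitions, with $N$ cells altogether, approximates $f$ in $L_p$ with order $N^{-6/(2d+1)}$, while its piecewise gradient approximates $\nabla f$ with order $N^{-3/(2d+1)}$. We give one short, self-contained proof that covers both of their algorithms, both estimates and all $p$, with constants depending only on $d$. It consists of the Poincaré inequality on a cube and a pointwise bound for the square of a sawtooth function. For $f\in W_p^{k+1}(\Omega)$, the same argument gives the order $N^{-k(k+1)/(kd+1)}$ for sums of $\binom{d+k-1}{k}$ piecewise polynomials of degree less than $k$.

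## 1 Introduction

Throughout, $\Omega=(0,1)^d$ with $d\ge2$, and $\|\cdot\|_p$ is the norm of $L_p(\Omega)$, $1\le p\le\infty$. By a *convex partition* we mean a finite family $\Delta$ of disjoint open convex subsets of $\Omega$, its *cells*, that cover $\Omega$ up to a null set. We write $|\Delta|$ for the number of cells, and $S_k(\Delta)$ for the space of functions that agree on every cell with a polynomial of total degree less than $k$. For a system $\mathcal P=\{\Delta^{(1)},\dots,\Delta^{(n)}\}$ of such partitions, put

$$S_k(\mathcal P):=\sum_{\nu=1}^n S_k(\Delta^{(\nu)}),\qquad |\mathcal P|:=\sum_{\nu=1}^n|\Delta^{(\nu)}|,\qquad E_k(f,\mathcal P)_p:=\inf_{s\in S_k(\mathcal P)}\|f-s\|_p .$$

On a single uniform partition with $N$ cells, the error of approximation of $f\in W_p^k(\Omega)$ from $S_k(\Delta)$ is $\mathcal O(N^{-k/d})$. For piecewise constants and $f\in W_p^2(\Omega)$, Davydov [1] reached $\mathcal O(N^{-2/(d+1)})$ by cutting the cubes of a uniform grid into thin slices. The planar case goes back to Kochurov [5], and wider Sobolev classes are treated in [2]. For piecewise linear polynomials on one convex partition, however, the order $N^{-2/d}$ cannot be improved in general [1, Theorem 3].

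Davydov and Rabarison [3], building on the thesis [6], overcame this barrier by using several partitions. For $f\in W_p^3(\Omega)$ they obtained the order $|\mathcal P|^{-6/(2d+1)}$ for the function and $|\mathcal P|^{-3/(2d+1)}$ for its gradient. They used either $d$ partitions adapted to the Hessian of $f$ [3, Theorem 3] or $\binom{d+1}2$ partitions independent of $f$ [3, Theorem 4].

Their two proofs, which are the only ones we know of, run through formulas (12)–(48) of [3]. Both start from a quadratic supplied by the Bramble–Hilbert lemma for convex domains [4]. The first proof compares it with a second quadratic, and the second estimates its coefficients separately. In each proof, $p$-th powers of the error are then integrated over the slices using changes of variables, once for the function and again for the gradient.

In this paper we prove both theorems in full, for the same partitions, without any of these steps. Two observations make this possible.

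* One quadratic $q$ per grid cube suffices: the one whose derivatives up to order two have the same means as those of $f$. A single chain of Poincaré inequalities bounds both $f-q$ and its gradient. The leading coefficients of $q$ are controlled in $L_p(\Omega)$ simply because they are averages.
* The difference between $q$ and the approximant has the form $\sum_\nu\lambda_\nu u_\nu^2$, where the $u_\nu$ are uniformly small sawtooth functions. It can therefore be bounded pointwise, together with its gradient. No integral over a slice is needed, and $p=\infty$ is not a separate case.

The algorithms, the decompositions of a quadratic form into squares, and the replacement of each square by its tangents are due to [3]. Indeed, the approximant in Section 2 is the one constructed there, and our contribution is the shorter analysis. Matching the means of derivatives and iterating the Poincaré inequality is a standard device, see Verfürth [8]. For piecewise constants, it is combined with a bound by the width of a slice in [2, proof of Theorem 3.2].

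Section 2 contains the proof for the adapted partitions, and Section 3 the one identity needed to apply it to the fixed partitions. Section 4, on which the earlier sections do not depend, carries the argument over to any degree.

As in [3], we use the seminorms

$$|g|_{W_p^r(\Omega)}:=\sum_{|\alpha|=r}\|D^\alpha g\|_p,$$

and we write $D_i=\partial/\partial x_i$. The approximants are in general discontinuous, so derivatives of piecewise defined functions are taken piece by piece, which is also the meaning of the gradient estimates in [3].

Given $m\in\mathbb N$, divide $\Omega$ into $m^d$ equal open cubes, the *macro-cells*. To *cut a macro-cell $\omega$ into $N_2$ slices orthogonal to* $\sigma\in\mathbb R^d\setminus\{0\}$ means to divide the interval $\{\sigma^Tx:x\in\omega\}$ into $N_2$ equal open subintervals and take their preimages in $\omega$. We denote by $Ag$ the function equal on each macro-cell to the mean of $g$ over it. The next lemma is the classical Poincaré inequality for cubes, with a proof included for completeness.

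**Lemma 1.** *Let $1\le p\le\infty$, and let $g$ belong to $W_p^1(\omega)$ for every macro-cell $\omega$. Then*

$$\|Ag\|_p\le\|g\|_p,\qquad \|g-Ag\|_p\le\frac1m\sum_{i=1}^d\|D_ig\|_p. \tag{1}$$

*Proof.* Let $A_i$ average over the variable $x_i$ alone, within each macro-cell. Then $A=A_1\cdots A_d$, and by Hölder's inequality and Fubini's theorem no $A_i$ increases the $L_p$-norm. On almost every segment that crosses a macro-cell parallel to the $x_i$-axis, $g$ is absolutely continuous, so it differs from its mean by at most the integral of $|D_ig|$ over the segment. That is, $|g-A_ig|\le m^{-1}A_i|D_ig|$. Now take norms in the telescoping sum

$$g-Ag=\sum_{i=1}^dA_1\cdots A_{i-1}(g-A_ig).\qquad\square$$

## 2 Sums of piecewise linear polynomials with adapted directions

The first algorithm reads the slicing directions off the averaged Hessian of $f$.

**Algorithm 1** ([3, Algorithm 3]). *Given $f\in W_1^2(\Omega)$ and $m,N_2\in\mathbb N$, form on each macro-cell the symmetric matrix*

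$$H=[H_{ij}]_{i,j=1}^d,\qquad H_{ij}:=\tfrac12A(D_iD_jf), \tag{2}$$

*and choose an orthonormal basis $\sigma_1,\dots,\sigma_d$ of its eigenvectors. Obtain $\Delta^{(\nu)}$ by cutting every macro-cell into $N_2$ slices orthogonal to its own vector $\sigma_\nu$. The resulting system $\mathcal P$ has $n=d$ convex partitions, and $|\mathcal P|=nm^dN_2$.*

**Theorem 1** ([3, Theorem 3]). *Suppose that $1\le p\le\infty$, $f\in W_p^3(\Omega)$ and $m\in\mathbb N$. Let $\mathcal P_m$ be produced by Algorithm 1 with $N_2=\lceil m^{1/2}\rceil$. Then some $s_m\in S_2(\mathcal P_m)$ satisfies*

$$E_2(f,\mathcal P_m)_p\le\|f-s_m\|_p\le C_1|\mathcal P_m|^{-6/(2d+1)}\big(|f|_{W_p^2(\Omega)}+|f|_{W_p^3(\Omega)}\big), \tag{3}$$

$$|f-s_m|_{W_p^1(\Omega)}\le C_2|\mathcal P_m|^{-3/(2d+1)}\big(|f|_{W_p^2(\Omega)}+|f|_{W_p^3(\Omega)}\big), \tag{4}$$

*with $C_1$ and $C_2$ depending only on $d$.*

*Proof.* We regard quantities attached to the macro-cells, such as $H$ and $\sigma_\nu$, as piecewise constant functions on $\Omega$. Put $M:=\sum_{i,j}|H_{ij}|$. The first inequality in (1) gives

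$$\|M\|_p\le\tfrac12\sum_{i,j}\|D_iD_jf\|_p\le|f|_{W_p^2(\Omega)}. \tag{5}$$

By the spectral theorem, with $\lambda_\nu=\sigma_\nu^TH\sigma_\nu$, we have on each macro-cell

$$x^THx=\sum_{\nu=1}^n\lambda_\nu(\sigma_\nu^Tx)^2,\qquad\sigma_\nu\in[-1,1]^d,\qquad|\lambda_\nu|\le M. \tag{6}$$

This is the only property of the directions that we shall use. With Section 3 in mind, we keep writing $n$ for their number.

*The quadratic.* On each macro-cell let $q(x)=x^THx+a^Tx+b$. Choose first the vector $a$ and then the number $b$ so that $\nabla(f-q)$ and $f-q$ have mean zero there. By (2), the second derivatives of $f-q$ also have mean zero, and its third derivatives are those of $f$. Three applications of Lemma 1 give

$$\begin{aligned}\|f-q\|_p&\le\frac1m\sum_i\|D_i(f-q)\|_p\le\frac1{m^2}\sum_{i,j}\|D_iD_j(f-q)\|_p\\&\le\frac1{m^3}\sum_{i,j,l}\|D_iD_jD_lf\|_p\le\frac6{m^3}|f|_{W_p^3(\Omega)}.\end{aligned} \tag{7}$$

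*The sawtooth correction.* Let $c_\nu$ be equal, on each slice of $\Delta^{(\nu)}$, to the infimum of $\sigma_\nu^Tx$ over that slice, and put $u_\nu:=\sigma_\nu^Tx-c_\nu$. On a macro-cell, $\sigma_\nu^Tx$ ranges over an interval of length at most $d/m$, which is divided into $N_2\ge m^{1/2}$ equal parts. Hence

$$0\le u_\nu\le d\,m^{-3/2},\qquad|D_iu_\nu|\le1. \tag{8}$$

Define

$$s_m:=q-\sum_{\nu=1}^n\lambda_\nu u_\nu^2. \tag{9}$$

By (6) the quadratic terms cancel, leaving

$$s_m=a^Tx+b+\sum_{\nu=1}^n\lambda_\nu c_\nu(2\sigma_\nu^Tx-c_\nu).$$

The $\nu$-th term of the sum lies in $S_2(\Delta^{(\nu)})$, and $a^Tx+b$ lies in each of these spaces. Thus $s_m\in S_2(\mathcal P_m)$. From (8), (9) and $|\lambda_\nu|\le M$ we read off that almost everywhere

$$|q-s_m|\le nd^2m^{-3}M,\qquad|D_i(q-s_m)|\le2nd\,m^{-3/2}M.$$

Taking norms and using (5) and (7), we obtain

$$\begin{aligned}\|f-s_m\|_p&\le6m^{-3}|f|_{W_p^3(\Omega)}+nd^2m^{-3}|f|_{W_p^2(\Omega)},\\ |f-s_m|_{W_p^1(\Omega)}&\le6m^{-2}|f|_{W_p^3(\Omega)}+2nd^2m^{-3/2}|f|_{W_p^2(\Omega)}.\end{aligned}$$

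Finally, $|\mathcal P_m|=nm^d\lceil m^{1/2}\rceil\le2n\,m^{d+1/2}$, so that

$$m^{-2}\le m^{-3/2}\le\big(2n/|\mathcal P_m|\big)^{3/(2d+1)}.$$

Since $nd^2\ge6$, the bounds (3) and (4) hold with $C_1=nd^2(2n)^{6/(2d+1)}$ and $C_2=2nd^2(2n)^{3/(2d+1)}$. $\square$

## 3 Sums of piecewise linear polynomials with prescribed directions

The second algorithm requires no information about $f$. Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$.

**Algorithm 2** ([3, Algorithm 4]). *Let $\sigma_1,\dots,\sigma_n$, where $n=\binom{d+1}2$, be the vectors $e_i$, $1\le i\le d$, and $e_i+e_j$, $1\le i<j\le d$. Given $m,N_2\in\mathbb N$, obtain $\Delta^{(\nu)}$ by cutting every macro-cell into $N_2$ slices orthogonal to $\sigma_\nu$. The resulting system $\mathcal P$ satisfies $|\mathcal P|=nm^dN_2$.*

**Theorem 2** ([3, Theorem 4]). *Suppose that $1\le p\le\infty$, $f\in W_p^3(\Omega)$ and $m\in\mathbb N$. Let $\mathcal P_m$ be produced by Algorithm 2 with $N_2=\lceil m^{1/2}\rceil$. Then some $s_m\in S_2(\mathcal P_m)$ satisfies (3) and (4), with $C_1$ and $C_2$ depending only on $d$.*

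*Proof.* Define $H$ and $M$ as before. Expanding the squares shows that

$$x^THx=\sum_{i<j}H_{ij}(x_i+x_j)^2+\sum_i\Big(H_{ii}-\sum_{j\ne i}H_{ij}\Big)x_i^2 .$$

Every coefficient on the right has modulus at most $M$. So (6) holds, and the rest of the proof of Theorem 1 applies word for word. $\square$

## 4 Sums of piecewise polynomials of arbitrary degree

The squares in (9) may be replaced by $k$-th powers, for any $k\in\mathbb N$. The algebraic input is then Biermann's theorem [7, Proposition 2.3]: the polynomials $(\beta^Tx)^k$, where $\beta\in\mathbb Z_+^d$ and $|\beta|=k$, form a basis of the real homogeneous polynomials of degree $k$ in $d$ variables.

**Algorithm 3.** *Let $\sigma_1,\dots,\sigma_n$, where $n=\binom{d+k-1}k$, be the vectors $\beta\in\mathbb Z_+^d$ with $|\beta|=k$. Build $\mathcal P$ from these vectors as in Algorithm 2.*

For $k=2$ this produces the partitions of Algorithm 2. For $k=1$ it is [3, Algorithm 2], and the next theorem then reduces to [3, Theorem 2].

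**Theorem 3.** *Suppose that $k,m\in\mathbb N$, $1\le p\le\infty$ and $f\in W_p^{k+1}(\Omega)$. Let $\mathcal P_m$ be produced by Algorithm 3 with $N_2=\lceil m^{1/k}\rceil$. Then some $s_m\in S_k(\mathcal P_m)$ satisfies, for $r=0,\dots,k-1$,*

$$|f-s_m|_{W_p^r(\Omega)}\le C|\mathcal P_m|^{-(k+1)(k-r)/(kd+1)}\big(|f|_{W_p^k(\Omega)}+|f|_{W_p^{k+1}(\Omega)}\big), \tag{10}$$

*with $C$ depending only on $d$ and $k$.*

*Proof.* Put $\delta:=m^{-(k+1)/k}$, and let $C$ denote constants depending only on $d$ and $k$. On each macro-cell choose a polynomial $q$ of degree at most $k$, fixing its coefficients from the top degree downwards, so that $AD^\alpha(f-q)=0$ for $|\alpha|\le k$. Iterating Lemma 1 as in (7) gives

$$|f-q|_{W_p^r(\Omega)}\le(k+1)!\,m^{r-k-1}|f|_{W_p^{k+1}(\Omega)}\le C\delta^{k-r}|f|_{W_p^{k+1}(\Omega)}. \tag{11}$$

The homogeneous part of $q$ of degree $k$ is $\sum_{|\alpha|=k}A(D^\alpha f)\,x^\alpha/\alpha!$. By Biermann's theorem it equals $\sum_\nu\lambda_\nu(\sigma_\nu^Tx)^k$, where each $\lambda_\nu$ is a fixed linear combination of the functions $A(D^\alpha f)$, $|\alpha|=k$. Hence $\|\lambda_\nu\|_p\le C|f|_{W_p^k(\Omega)}$.

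Define $u_\nu$ as in Section 2, so that now $0\le u_\nu\le k/(mN_2)\le k\delta$, and put

$$s_m:=q-\sum_{\nu=1}^n\lambda_\nu u_\nu^k.$$

On each slice of $\Delta^{(\nu)}$ the polynomial $(\sigma_\nu^Tx)^k-u_\nu^k$ has degree less than $k$, so $s_m\in S_k(\mathcal P_m)$. For $|\alpha|=r$ we have $D^\alpha(u_\nu^k)=\frac{k!}{(k-r)!}\sigma_\nu^\alpha u_\nu^{k-r}$, and therefore

$$|q-s_m|_{W_p^r(\Omega)}\le C\delta^{k-r}|f|_{W_p^k(\Omega)}. \tag{12}$$

Since $|\mathcal P_m|\le2n\,m^{d+1/k}$, we have $\delta\le(2n/|\mathcal P_m|)^{(k+1)/(kd+1)}$. Adding (11) and (12) proves (10). $\square$
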